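\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}

\title{When Better Predictions Never Hurt:\\ Exact Prices of Fairness with Limited Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a scarce resource is allocated by predicted risk, groups about which little is known may receive almost none of it. The natural remedy is to collect better data on them. Under utility maximization, proportional fairness and smooth fairness regularization this can backfire: a better predictor for a group can lower the number of its members who need the resource and receive it. We call an allocation rule \emph{monotone} if this never happens, and we determine exactly what monotone fairness costs.

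We first show that, under standard regularity and independence conditions, the monotone rules are precisely those that equalize a statistic increasing in recall and decreasing in precision. This derives the family containing demographic parity, equal opportunity and predictive parity from one principle. The best worst-case price of fairness in this family is $2$. Over all monotone rules the best price is exactly $9/8$, with no dependence on the number of groups. For rules that see no group labels and protect every subset of the population, it is exactly $4/3$. We also find all three prices when each group is guaranteed a $\beta$ fraction of its proportional share. With known groups, monotonicity adds nothing to the worst-case cost of this guarantee if and only if $\beta\geq 1/2$.
\end{abstract}

\section{Introduction}
A screening program with a fixed number of appointments sends them where its predictor finds high risk. If medical records are richer for one group, high risk is found mostly in that group, even when the need is the same everywhere. Bachmat and Livni Navon \cite{BL} study such information gaps under a capacity limit. They take the utility of a group to be its true positive count, and look for fairness definitions that lose little total utility. Equal opportunity and max-min fairness can lose an unbounded factor. Proportional fairness loses a factor of at most $2$ for two equal groups, and their achievable equal opportunity loses a factor of $m$ for $m$ groups.

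Their analysis takes the gap as given. A gap can also be closed by collecting data, and this usually requires the cooperation of the group. A fairness rule meant for information gaps should therefore not penalize a group for becoming better understood. Proportional fairness fails this test.

\begin{example}
Two groups have equal size and base rate $0.02$, and the capacity is $10\%$. Everyone in $S_2$ has predicted risk $0.02$. In $S_1$, a tenth of the members have risk $0.2$ and the rest have risk $0$. Proportional fairness maximizes the product of the true positive counts. It selects $10\%$ of each group and reaches all the positives in $S_1$.

A new test splits the at-risk part of $S_1$, so that $1\%$ of the group has risk $1$ and $9\%$ has risk $1/9$. The selection rate $s$ of $S_1$ now maximizes $(s+0.08)(0.2-s)$, so $s=0.06$. Only $7/9$ of the positives in $S_1$ are reached. The total true positive count falls as well.
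\end{example}

We ask which rules are free of this defect, and how much utility they must give up.

\subsection{Our contributions}
A rule is \emph{monotone} if a more informative predictor on a group never lowers the true positive count of that group. It is \emph{$\beta$-fair} if every group receives at least a $\beta$ fraction of its proportional share of the resource. Its \emph{price} is the worst-case ratio between the optimal true positive count and its own. Throughout, $\beta\in[0,1)$, $\gamma=1-\beta$, and
\begin{equation}\label{eq:rho}
\rho(\beta)=\min_{a\in[0,1]}\frac{a^2+\gamma(1-a)^2}{(1-a+a^2)^2}.
\end{equation}
Table \ref{tab} lists our results on the price. Each entry is attained by an explicit rule and has a matching lower bound.

\begin{table}[h]
\centering
\begin{tabular}{lccl}
\hline
Class of $\beta$-fair rules & Best price & At $\beta=0$ & \\
\hline
All rules & $1/\gamma$ & $1$ & Claim \ref{claim:baseline}\\
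Monotone & $1/\rho(\beta)$ & $9/8$ & Theorem \ref{thm:main}\\
No group labels, monotone on every subset & $1/(\gamma-\gamma^2/4)$ & $4/3$ & Theorem \ref{thm:blind}\\
Monotone, continuous, ignoring unused information & $1+1/\gamma$ & $2$ & Theorem \ref{thm:parity-price}\\
\hline
\end{tabular}
\caption{Exact worst-case prices, over all capacities, numbers of groups and group sizes.}\label{tab}
\end{table}

\paragraph{Characterizing parity}
In Section \ref{sec:equiv} we show that smooth objectives fail monotonicity whether their fairness term is additive or multiplicative. We then characterize the monotone rules under four conditions that do not mention parity. They are exactly the rules that equalize a statistic increasing in recall and decreasing in precision.

\paragraph{Finding the exact price}
In Section \ref{sec:price} we show that predictive parity has price $2$ for any number of groups, and that no parity rule does better. Our main theorem gives a monotone rule outside this family with price $1/\rho(\beta)$, and shows that it is optimal among all monotone rules. The lower bound needs only equal-sized groups with equal base rates, so it is caused by information gaps alone. If capacity may be left unused, the same price is attainable for overlapping groups.

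\paragraph{Protecting unknown groups}
In Section \ref{sec:blind} we give a lottery that uses no group labels and is monotone on all subsets of the population at once. At capacity $c$, it selects an individual of risk $p$ with probability $\max\{\beta c,\,1-t/p\}$ for a suitable $t$. Its price is optimal among such rules.

\subsection{Related works}
The model, the choice of utility and the requirement of invariance under group splitting come from \cite{BL}. The price of fairness in resource allocation is studied in \cite{BFT}. The parity definitions we use are discussed in \cite{HPS,Chou,CD}.

Garg, Kim and Reingold \cite{GKR} show that refining a calibrated predictor improves the trade-offs available to a decision maker. We ask whether the allocation that is actually chosen benefits the group whose predictor was refined. It is known that a population can gain by hiding information \cite{ILZ}. Banerjee, Munagala, Shen and Wang \cite{BMSW} bound the equilibrium loss from such behavior by a constant when the highest-scoring agents are selected, and give a lower bound of $2$. They fix the selection rule, whereas we design it. That a convex payoff favors full disclosure is a basic fact of Bayesian persuasion \cite{KG}, and we use it in Section \ref{sec:blind}. Jain, Creel and Wilson \cite{JCW} advocate weighted lotteries on other grounds.

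The closest relatives of our characterization are due to Moreno-Ternero and Roemer \cite{MR} and to Chun, Jang and Ju \cite{CJJ}. They obtain rules that equalize an index of resources and output from axioms that give priority to less productive agents. We assume no such priority, and our family includes predictive parity, which violates it. Representing consistent rules by one parameter goes back to Young \cite{Young}. Our independence and monotonicity conditions are analogues of bargaining axioms \cite{Nash,KS}. The upper bound of $2$ uses an argument known from autobidding \cite{ABM}, and the inequality behind $4/3$ resembles the one in \cite{JT}.

\subsection{Open questions and discussion}
We assume exactly calibrated predictors with known output distributions. Our lower bounds use small capacities, and those in Section \ref{sec:price} use many groups. The exact prices for fixed $m$ and $c$ remain open.

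The optimal rule for disjoint groups uses the full capacity. The optimal rules for overlapping and for unknown groups do not: they stop once their guarantee is met. Claim \ref{claim:full} shows that a bounded price is possible in these settings with full utilization, but we do not know the best constant under that extra requirement.

\section{Preliminaries and notations}
Let $\cD$ be a distribution over $\cX\times\{0,1\}$. An allocation $f:\cX\to[0,1]$ uses capacity $\E[f(x)]$ and has true positive count $\E[f(x)y]$. A predictor $p:\cX\to[0,1]$ is \emph{calibrated} if $\E[y\mid p(x)]=p(x)$. Until Section \ref{sec:blind}, $\cX$ is partitioned into groups $S_1,\ldots,S_m$ of weights $w_i=\Pr[x\in S_i]>0$, and $p$ is calibrated on each group. We write $r_+=\max\{r,0\}$.

\subsection{Curves and information}
Selecting the highest-risk $s$ fraction of $S_i$, with ties broken at random, gives the group the \emph{count}
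\[
u_i(s)=\E[f(x)y\mid x\in S_i]=\int_{1-s}^1 q_i(r)\,dr,
\]
where $q_i$ is the quantile function of $p$ on $S_i$. We call $s$ the \emph{rate} of the group. The precision is $u_i(s)/s$ and the recall is $u_i(s)/u_i(1)$.

\begin{definition}
A \emph{curve} is a concave function $u$ on $[0,1]$ with $u(0)=0$, slopes in $[0,1]$, and base rate $u(1)\in(0,1)$. It is \emph{regular} if it is strictly concave. We write $u\preceq v$, and say that $v$ is at least as informative as $u$, if $u\leq v$ pointwise and $u(1)=v(1)$.
\end{definition}

Every curve comes from a calibrated predictor, and regular curves come from predictors without atoms. The relation $\preceq$ is Blackwell's order \cite{Blackwell}. In particular, refining a predictor raises its curve \cite{GKR}.

We use three elementary facts. A regular curve is strictly increasing and has strictly decreasing precision. Regular curves with a given base rate are closed under minima and convex combinations. Finally, if a piecewise linear curve has strictly decreasing slopes in $(0,1)$, then a regular curve passes through its vertices: add $\delta(s-r)(r'-s)$ on each piece $[r,r']$, for small $\delta>0$.

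\subsection{Allocation rules and fairness definitions}
An \emph{instance} consists of a capacity $c\in[0,1]$ and finitely many groups $(w_i,u_i)$ with $\sum_i w_i=1$. It is regular if all its curves are. A \emph{rule} assigns to each instance rates $s_i\in[0,1]$ with $\sum_i w_is_i\leq c$, regardless of the order in which the groups are listed. It is \emph{full} if equality always holds.

We write $U=\sum_i w_iu_i(s_i)$ for the total count, and $\OPT$ for its maximum over feasible rates. The \emph{price} of a rule is the supremum of $\OPT/U$ over instances with $c>0$. For $t\geq0$ let $\pi_u(t)=\max_s\,(u(s)-ts)$. Summing $u_i(s)\leq\pi_{u_i}(t)+ts$ gives
\begin{equation}\label{eq:dual}
\OPT\leq\sum_i w_i\pi_{u_i}(t)+tc .
\end{equation}

\begin{definition}
A rule is \emph{$\beta$-fair} if $s_i\geq\beta c$ for every instance and every $i$.
\end{definition}
By concavity, each group then gets at least $\beta$ times its count under demographic parity. It also gets at least $\beta w_i$ times its achievable count in the sense of \cite{BL}, which is $u_i(\min\{1,c/w_i\})$.

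\begin{definition}
A rule is \emph{monotone} if replacing one curve $u_i$ by $v\succeq u_i$ never lowers the count of group $i$. It is \emph{monotone on unions} if, for every $T\subseteq[m]$, making such replacements within $T$ never lowers $\sum_{i\in T}w_iu_i(s_i)$.
\end{definition}
Under a monotone rule, disclosing all its data is a dominant strategy for a group that cares about its count. Monotonicity on unions handles overlapping protected groups, by taking the $S_i$ to be the cells of their Venn diagram.

\section{Connections between monotonicity and fairness definitions}\label{sec:equiv}
In this section all instances are regular and all rules are full. The proofs are in Appendix \ref{app:equiv}.

\subsection{Fairness regularization}
The failure in the introduction is common to smooth objectives.

\begin{claim}\label{claim:smooth}
Consider two groups of equal weight, a capacity $c\in(0,1)$, and an objective $W(u_1(s_1),u_2(s_2))$ with $W$ continuously differentiable on $[0,1]^2$. Let $u$ be a smooth curve with $u''<0$. Suppose that for $u_1=u_2=u$ the unique maximizer is $s_1=s_2=c$, and that $\partial_1W(u(c),u(c))>0$. Then no rule that maximizes this objective is monotone.
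\end{claim}
This covers proportional fairness, $W=h_1h_2$, which is identified in \cite{BL} as multiplicative regularization. It also covers the additive regularization $W=h_1+h_2-\lambda(h_1-h_2)^2$ for every $\lambda\geq0$.

\subsection{Parity rules}
The following conditions are shared by utility maximization, normalized proportional fairness and the usual parity definitions.

\begin{definition}
A rule
\begin{itemize}
\item is \emph{continuous} if, for fixed weights, the rates are continuous in $(c,u_1,\ldots,u_m)$, with the uniform norm on regular curves;
\item is \emph{split-invariant} if dividing a group into two groups with the same curve gives both the original rate and changes no other rate;
\item is \emph{consistent} if restricting an instance to some of its groups and to the capacity they received, both renormalized, does not change their rates;
\item \emph{ignores unused information} if replacing $u_i$ by $v\preceq u_i$ with $v(s_i)=u_i(s_i)$ changes no rate.
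\end{itemize}
\end{definition}

The base rate $b$, rate $s$ and count $h$ of a group determine its confusion matrix.

\begin{definition}
A real function $\varphi(b,s,h)$, defined for $b,s\in(0,1)$ and $bs<h<\min\{s,b\}$, is an \emph{admissible statistic} if
\[
h<h'\ \text{ and }\ h/s>h'/s'\quad\Longrightarrow\quad\varphi(b,s,h)<\varphi(b,s',h').
\]
Write $\varphi_u(s)=\varphi(u(1),s,u(s))$. Rates $s_1,\ldots,s_m$ are \emph{balanced} if
\[
\varphi_{u_i}(r)<\varphi_{u_j}(r')\qquad\text{for all }i,j,\quad r\in(0,s_i),\quad r'\in(s_j,1).
\]
The \emph{parity rule} of $\varphi$ chooses the balanced rates with $\sum_iw_is_i=c$.
\end{definition}

We show in the appendix that these rates exist and are unique, and that the rule is continuous if $\varphi$ is. For continuous $\varphi$ and rates in $(0,1)$, balance just says that $\varphi_{u_i}(s_i)$ is the same in all groups. Examples are demographic parity ($\varphi=s$), equal opportunity ($h/b$), max-min fairness ($h$), predictive parity ($s/h$) and equal false positive rates ($(s-h)/(1-b)$).

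\begin{theorem}\label{thm:char}
A continuous rule is monotone, split-invariant, consistent and ignores unused information if and only if it is the parity rule of an admissible statistic.
\end{theorem}

Parity definitions are often criticized for using averages over a group, when utility depends on the individuals at the threshold \cite{CD}. The next lemma, which is the main step of the proof, shows that monotonicity forces this feature.

\begin{lemma}\label{lem:local}
Suppose a rule, not necessarily full, is continuous, monotone and ignores unused information. If $0<s_i<1$, then replacing $u_i$ by any regular curve $v$ with $v(1)=u_i(1)$ and $v(s_i)=u_i(s_i)$ changes no rate.
\end{lemma}

\section{The price of monotone fairness}\label{sec:price}
We first record the cost of $\beta$-fairness alone. The proofs for this section are in Appendix \ref{app:price}.

\begin{claim}\label{claim:baseline}
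The best price of a $\beta$-fair rule is $1/\gamma$.
\end{claim}

\subsection{Parity rules}
Equal opportunity has unbounded price \cite{BL}. The best parity rule lies at the opposite end of the family. For $\beta=0$ it is predictive parity, and for $\beta>0$ it discounts the guaranteed share before comparing precisions.

\begin{theorem}\label{thm:parity-price}
On regular instances, consider the rule that at capacity $c$ applies the parity rule of $\varphi=(s-\beta c)/h$. It is $\beta$-fair, continuous, monotone, ignores unused information, and has price $1+1/\gamma$. No rule with these four properties has a smaller price.
\end{theorem}

\subsection{General monotone rules}
A parity rule may keep serving a group long after its high-risk members have been reached, because their presence keeps the precision high. A rule that reads the whole curve can avoid most of this loss.

\begin{theorem}\label{thm:main}
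For every $\beta\in[0,1)$ the following hold.
\begin{enumerate}
\item There is a full, split-invariant, $\beta$-fair, monotone rule with $U\geq\rho(\beta)\OPT$ on every instance.
\item There is a $\beta$-fair rule that is monotone on unions and has $U\geq\rho(\beta)\OPT$ on every instance.
\item Every $\beta$-fair monotone rule has price at least $1/\rho(\beta)$, even on instances with equal weights and equal base rates.
\end{enumerate}
Moreover $\rho(0)=8/9$, and $\rho(\beta)=1-\beta$ if and only if $\beta\geq1/2$.
\end{theorem}

To describe the rule, write $\rho=\rho(\beta)$ and $\kappa=\rho/\gamma$. Taking $a=0$ in \eqref{eq:rho} shows that $\kappa\leq1$. For $t\in[0,1]$ define the \emph{entitlement} of a curve by
\begin{equation}\label{eq:G}
G_t(u)=\sup\left\{\rho\,u(s)\,\frac{u(s)-ts}{u(s)-\kappa ts}\ :\ u(s)>ts\right\},\qquad\sup\emptyset=0 .
\end{equation}
Each group receives the smallest rate, at least $\beta c$, that delivers its entitlement, and $t$ is lowered until the capacity is exhausted. Entitlements grow with information, which gives monotonicity. The price follows from \eqref{eq:dual} and the next lemma. Here $u^{-1}(h)=\min\{s:u(s)\geq h\}$, which is continuous and convex on $[0,u(1)]$.

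\begin{lemma}\label{lem:key}
For every curve $u$ and every $t\in(0,1]$, the count $h=G_t(u)$ satisfies
\begin{equation}\label{eq:key}
h-\kappa t\,u^{-1}(h)\geq\rho\,\pi_u(t).
\end{equation}
\end{lemma}

\section{A new rule for unknown groups}\label{sec:blind}
The groups that suffer from an information gap are not always known in advance. We now drop the partition, and assume only that $p$ is calibrated on the whole population.

A \emph{blind rule} maps $c$ and the distribution of $p(x)$ to a function $\tau:[0,1]\to[0,1]$ with $\E[\tau(p(x))]\leq c$, and allocates $f(x)=\tau(p(x))$. It is $\beta$-fair if $\tau\geq\beta c$. We compare $U=\E[f(x)y]$ with the count $\OPT$ of the highest-risk $c$ fraction. We say that $p'$ is at least as informative as $p$ if $\E[\xi(p'(x))]\geq\E[\xi(p(x))]$ for every continuous convex $\xi$. This is the order $\preceq$ for the whole population.

\begin{definition}
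A blind rule is \emph{universally monotone} if the following holds for every $\cD$, every $c$ and every measurable $S\subseteq\cX$. If $p,p'$ are calibrated, agree outside $S$, and $p'$ is at least as informative as $p$, then their allocations $f,f'$ satisfy
\[
\E[f'(x)y\one(x\in S)]\geq\E[f(x)y\one(x\in S)].
\]
\end{definition}

Selecting the highest risks is far from having this property. If $S$ lies just above the threshold, identifying a few certain positives in $S$ can push everyone else in it just below.

\begin{theorem}\label{thm:blind}
The best price of a $\beta$-fair, universally monotone blind rule is $1/\rho_0$, where $\rho_0=\gamma-\gamma^2/4$. It is attained by
\[
\tau_t(r)=\max\{\beta c,\,1-t/r\},\qquad\tau_t(0)=\beta c,
\]
where $t\in[0,1]$ is the largest value for which the total count equals $\max\{\rho_0\OPT,\ \beta c\E[y]\}$.
\end{theorem}

If all the capacity must be spent, the price remains bounded.

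\begin{claim}\label{claim:full}
There is a $\beta$-fair, universally monotone blind rule that always uses capacity exactly $c$ and has price at most $2+1/\gamma$.
\end{claim}
Both proofs are in Appendix \ref{app:blind}.

\appendix
\section{Proofs of Section \ref{sec:equiv}}\label{app:equiv}

\begin{proof}[Proof of Claim \ref{claim:smooth}]
Let $h=u(c)$. By a small smooth perturbation of $u$ near $c$, obtain a regular curve $v$ with $v\geq u$ on $[0,c]$, $v\leq u$ on $[c,1]$, and $v'(c)<u'(c)$. Let $u_0=\min\{u,v\}$, so $u_0\preceq v$. Keep the curve $u$ for group $2$. If the perturbation is small enough, then for $u_1=u_0$ and for $u_1=v$ all maximizers are close to $(c,c)$, in a region where $W$ increases in its first argument.

For $u_1=u_0$, the objective in this region is at most the objective for $u_1=u$, with equality at $s_1=c$. So group $1$ gets rate $c$ and count $h$.

For $u_1=v$, the same comparison rules out $s_1>c$. The derivative of the objective at $s_1=c$ vanishes for $u_1=u$, so for $u_1=v$ it equals $\partial_1W(h,h)(v'(c)-u'(c))<0$. Hence $s_1<c$, and the count of group $1$ is below $h$.
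\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Only the curve of group $i$ varies in this proof. Let $s=s_i$, $h=u_i(s)$ and $u_0=\min\{u_i,v\}$. Since unused information is ignored, $u_0$ gives the same rates as $u_i$. By monotonicity, the rate $s'$ of the group under $v$ is at least $s$. If $s'=s$, then $v$ and $u_0$ also give the same rates, and we are done.

Suppose $s'>s$. Let $\ell$ be the piecewise linear interpolation of $v$ at $0,s',1$, and let $\omega=(\ell+v)/2$. Then $\omega$ is regular, $\omega\preceq v$ and $\omega(s')=v(s')$, so the rate under $\omega$ is $s'$. Strict concavity gives $\omega(s)<h$. Thus some $r_0\in(s,s')$ has $\omega(r_0)=h<u_0(r_0)$. Choose $r\in(r_0,s')$ so close to $r_0$ that
\[
h<\omega(r)<u_0(r).
\]
The regular curves $\omega_\theta=(1-\theta)\omega+\theta\min\{\omega,u_0\}$, for $\theta\in[0,1]$, all agree at $r$. Under $\omega_0$ the rate is $s'>r$. Since $\omega_1\preceq u_0$, the count under $\omega_1$ is at most $h$, so the rate is below $r$. By continuity, the rate under some $\omega_\theta$ is exactly $r$. But $\omega_1\preceq\omega_\theta$ and they agree at $r$, so the rate under $\omega_1$ is also $r$. This is a contradiction.
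\end{proof}

\begin{claim}\label{claim:parity}
The parity rule of an admissible statistic is well defined, monotone, split-invariant, consistent, and ignores unused information. It is continuous if the statistic is.
\end{claim}
\begin{proof}
Each $\varphi_{u_i}$ is strictly increasing. Hence $s_i(\lambda)=\sup(\{0\}\cup\{r:\varphi_{u_i}(r)<\lambda\})$ moves continuously from $0$ to $1$ as $\lambda$ runs over $[-\infty,\infty]$. These rates are balanced, and for some $\lambda$ they use capacity $c$.

Suppose $s\neq s'$ are balanced and use the same capacity. There are $i,j,r,r'$ with $s_i'<r<s_i$ and $s_j<r'<s_j'$. Balance of $s$ gives $\varphi_{u_i}(r)<\varphi_{u_j}(r')$, and balance of $s'$ gives the reverse. So balanced rates are unique. Splitting and restricting preserve balance, which gives split invariance and consistency.

Suppose that replacing a curve $u$ by $v$ lowers the rate of its group from $s$ to $s'$. The rate of some other group rises. Comparing with a point strictly between the two rates of that other group gives
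\begin{equation}\label{eq:drop}
\varphi_u(r)<\varphi_v(r')\qquad\text{for all }r\in(0,s),\ r'\in(s',1).
\end{equation}

For monotonicity, let $u\preceq v$ and suppose $v(s')<u(s)$. Then $s'<s$, and we can choose $s'<r'<r<s$ with $v(r')<u(r)$. Also $v(r')/r'\geq u(r')/r'>u(r)/r$. Admissibility now contradicts \eqref{eq:drop}.

For unused information, let $v\preceq u$ and $v(s)=u(s)$. Monotonicity gives $s'\leq s$. If $s'<s$, fix $r'\in(s',s)$. Then $v(r')<u(s)$ and $v(r')/r'>u(s)/s$. Both inequalities persist with $s$ replaced by a slightly smaller $r$, which again contradicts \eqref{eq:drop}. So $s'=s$, and by consistency the other rates are unchanged.

Finally, let $\varphi$ be continuous and take a convergent sequence of instances with a regular limit. Every limit point of their rates satisfies the balance inequalities weakly. It then satisfies them strictly, because each $\varphi_{u_i}$ is strictly increasing. Uniqueness gives continuity.
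\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
One direction is Claim \ref{claim:parity}. For the other, fix a rule with the stated properties. Write $(u,s)\sim(v,t)$ if in some instance two groups with curves $u,v$ receive rates $s,t$.

\emph{Step 1: two properties of $\sim$.} Let $(u,s)\sim(v,t)$ and $w\in(0,1)$. Split off small parts of the two groups in the ratio $w:(1-w)$ and restrict to them. This shows that the instance $((w,u),(1-w,v))$ with capacity $ws+(1-w)t$ receives rates $(s,t)$. Consequently
\begin{equation}\label{eq:nocross}
(u,s)\sim(v,t),\quad(u,s')\sim(v,t'),\quad s<s'\quad\Longrightarrow\quad t\leq t'.
\end{equation}
Indeed, if $t>t'$ then for some $w$ the two pairs of rates use the same capacity.

Next, for every instance with rates $s_i$ and every regular $v$, there is $t_v$ with $(u_i,s_i)\sim(v,t_v)$ for all $i$. To see this, halve the weights and add the group $(1/2,v)$. As the capacity goes from $0$ to $1$, the weighted average rate of the old groups moves continuously from $0$ to $1$. When it equals $c$, consistency says that their rates are the $s_i$.

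\emph{Step 2: a statistic that the rule balances.} Let $v_1,v_2,\ldots$ be dense in the regular curves, and put
\[
\mu_v(u,s)=\inf\{t:(u,s)\sim(v,t)\},\qquad\Phi(u,s)=\sum_{k\geq1}2^{-k}\mu_{v_k}(u,s).
\]
The set in the infimum is nonempty, by Step 1 applied to a single group. We claim that in every instance
\begin{equation}\label{eq:bal}
\Phi(u_i,r)<\Phi(u_j,r')\qquad\text{for all }r\in(0,s_i),\ r'\in(s_j,1).
\end{equation}
By \eqref{eq:nocross}, $\mu_v(u_i,r)\leq t_v\leq\mu_v(u_j,r')$ for every $v$. It remains to find one $v_k$ with strict inequality. Choose $r<c_1<c_2<s_i$. Two equal groups with curve $u_i$ receive rates $(c_l,c_l)$ at capacity $c_l$. By continuity, if $v=v_k$ is close enough to $u_i$, then $(u_i,a_l)\sim(v,t_l)$ for $l=1,2$, with $r<a_1$, $a_2<s_i$ and $t_1<t_2$. Now \eqref{eq:nocross} gives $\mu_v(u_i,r)\leq t_1<t_2\leq t_v$, proving \eqref{eq:bal}.

By Lemma \ref{lem:local}, for $s\in(0,1)$ the value $\Phi(u,s)$ depends only on $(u(1),s,u(s))$. Call it $\varphi(u(1),s,u(s))$. Every triple in the domain of a statistic arises from a regular curve, so $\varphi$ is defined on the whole domain.

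\emph{Step 3: admissibility.} Let $(b,s,h)$ and $(b,s',h')$ satisfy $h<h'$ and $h/s>h'/s'$, so that $s<s'$. There is a regular $v$ with base rate $b$, $v(s)=h$ and $v(s')\geq h'$. If $(s',h')$ lies on or below the segment from $(s,h)$ to $(1,b)$, any regular curve through these two endpoints will do. Otherwise the polygon through $(0,0),(s,h),(s',h'),(1,b)$ has strictly decreasing slopes in $(0,1)$, and we take a regular curve through its vertices.

Let $u$ be the minimum of $v$ and a regular curve through $(s',h')$ with base rate $b$. Then $u\preceq v$ and $u(s')=h'$. Choose $c<s'$ with $u(c)>h$, and $\epsilon>0$ with $c/(1-\epsilon)<s'$. At capacity $c$, the instance $((1-\epsilon,u),(\epsilon,u))$ receives rates $(c,c)$. Replace the second curve by $v$. By monotonicity the second count exceeds $h$, so the second rate exceeds $s$. The first rate is at most $c/(1-\epsilon)<s'$. Thus \eqref{eq:bal} gives $\varphi(b,s,h)<\varphi(b,s',h')$.

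So $\varphi$ is admissible, and by \eqref{eq:bal} the rule is its parity rule.
\end{proof}

\section{Proofs of Section \ref{sec:price}}\label{app:price}

\begin{proof}[Proof of Theorem \ref{thm:parity-price}]
\emph{Upper bound.} The statistic $\varphi=s/h-\beta c/h$ is admissible and jointly continuous in $(c,s,h)$. By Claim \ref{claim:parity} and its proof, the rule is continuous, monotone and ignores unused information.

The cases $c=0,1$ are trivial, so let $c\in(0,1)$. By balance there is $\lambda$ such that, for all $i$, $\varphi_{u_i}\leq\lambda$ on $(0,s_i)$ and $\varphi_{u_i}\geq\lambda$ on $(s_i,1)$. Some rate is below $1$ and some rate exceeds $\beta c$, so $0<\lambda<\infty$. Since $\varphi_{u_i}(r)<0$ for $r<\beta c$, the rule is $\beta$-fair. Averaging $s_i-\beta c\leq\lambda u_i(s_i)$ gives $\gamma c\leq\lambda U$. For $r>s_i$ we have $u_i(r)\leq r/\lambda$, so $u_i(r)\leq u_i(s_i)+r/\lambda$ for all $r$. Hence
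\[
\OPT\leq U+c/\lambda\leq(1+1/\gamma)U.
\]

\emph{Lower bound.} Let $0<\epsilon<1/10$ and $b=\epsilon^2$. Take $m=N+M$ groups of equal weight and $c=\epsilon/(4m)$, so that every feasible rate is at most $\epsilon/4$. Give $M$ groups the curve $u_0(s)=b(2s-s^2)$. Give the other $N$ groups, which we call informed, the curve
\[
u(s)=\tfrac12\left(\min\{2\epsilon s,b\}+u_0(s)\right).
\]
For feasible rates, $\epsilon s\leq u(s)\leq(\epsilon+\epsilon^2)s$ and $u_0(s)\leq2\epsilon^2s$. Let $X$ be the capacity that a given rule spends on informed groups. Then $U\leq\epsilon(X+2\epsilon c)$. By $\beta$-fairness, $X\leq\Gamma c$, where $\Gamma=1-\beta M/m$.

Set aside an informed group with the smallest rate. For each other informed group with rate $s>0$, let $h=u(s)$ and $h'=(1-2\epsilon)h$, and note that $2h'\leq4\epsilon s$. Consider the polygon through
\[
(0,0),\quad(2h',h'),\quad(s,h),\quad(1,b).
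\]
Its first slope is $1/2$, its second lies in $[2b,\,4b/(1-4\epsilon)]$, and its third lies in $(0,b)$. Replace the curve of the group by a regular curve through these points. By Lemma \ref{lem:local}, applied one group at a time, the rates and $U$ do not change.

In the new instance, one can give each modified group its rate $2h'$, at a total cost of at most $4\epsilon c$, and spend $(1-4\epsilon)c$ on the group set aside. So
\[
\OPT\geq(1-2\epsilon)\epsilon(1-1/N)X+(1-4\epsilon)\epsilon c.
\]
Since $(X+c)/(X+2\epsilon c)$ decreases in $X$,
\[
\frac{\OPT}{U}\geq(1-4\epsilon)\left(1-\frac1N\right)\frac{\Gamma+1}{\Gamma+2\epsilon}.
\]
Letting $M\to\infty$, then $N\to\infty$ and $\epsilon\to0$, gives $1+1/\gamma$.
\end{proof}

The definition of $\rho$ enters Lemma \ref{lem:key} through the following inequality. We use the identity
\begin{equation}\label{eq:id}
(1-a+a^2)^2=a^2+(1-a)^2+a^2(1-a)^2 .
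\end{equation}

\begin{claim}\label{claim:num}
Let $z,d\in(0,1)$, and put $q=\rho(1-z)/(1-\kappa z)$ and $x=1-(1-q)/d$. If $x>0$, then $q-\kappa zx\geq\rho(1-d)$.
\end{claim}
\begin{proof}
We first show that for $P,Q>0$ with $\sqrt P+\sqrt Q\leq1$,
\begin{equation}\label{eq:PQ}
\gamma P+Q\geq\rho\,(P+Q+PQ).
\end{equation}
Write $P=k^2(1-a)^2$ and $Q=k^2a^2$ with $k\leq1$. By \eqref{eq:rho} and \eqref{eq:id}, $\gamma P+Q\geq\rho(P+Q+PQ/k^2)$, which gives \eqref{eq:PQ}.

The rest of the proof uses only \eqref{eq:PQ} and $\kappa=\rho/\gamma\leq1$. Both survive lowering $\rho$, so by continuity we may assume $\rho<\gamma$. Then $q\leq\rho<\gamma$, and there is $\theta\in(0,1)$ with
\begin{equation}\label{eq:mix}
(1-\theta)q+\theta x=\gamma(1-\theta).
\end{equation}
Let $P=d(1-\theta)$ and $Q=\theta(1-d)$. By Cauchy--Schwarz, $\sqrt P+\sqrt Q\leq1$. Multiplying \eqref{eq:mix} by $d$ and substituting for $x$ gives
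\[
q\,(d+\theta-d\theta)=\gamma P+Q.
\]
Also $P+Q+PQ=(d+\theta-d\theta)(1-d\theta)$. So \eqref{eq:PQ} yields $q\geq\rho(1-d\theta)$. Using \eqref{eq:mix} and $\kappa\gamma=\rho$,
\[
(1-\theta)(q-\kappa zq)+\theta(q-\kappa zx)=q-\rho z(1-\theta)\geq(1-\theta)\rho(1-z)+\theta\rho(1-d).
\]
By the definition of $q$ we have $q-\kappa zq=\rho(1-z)$. Cancel these terms and divide by $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Write $G=G_t(u)$ and $\pi=\pi_u(t)$. If $\pi=0$ then $G=0$ and \eqref{eq:key} holds. Otherwise let $s^*>0$ maximize $u(s)-ts$ and let $h^*=u(s^*)$, so $\pi=h^*-ts^*>0$.

Suppose $G\leq h^*$. Concavity gives $u^{-1}(G)\leq Gs^*/h^*$. Taking $s=s^*$ in \eqref{eq:G},
\[
G-\kappa t\,u^{-1}(G)\geq G\,\frac{h^*-\kappa ts^*}{h^*}\geq\rho\pi .
\]

Suppose $G>h^*$. By continuity it suffices to prove \eqref{eq:key} for each element $h>h^*$ of the set in \eqref{eq:G}. Let $h$ come from the rate $s_0$, and put $h_0=u(s_0)$. Then $h^*<h\leq h_0$, so $s^*<s_0$. Put
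\[
z=\frac{ts_0}{h_0},\qquad d=\frac{h_0-h^*}{s_0-s^*}\cdot\frac{s_0}{h_0},\qquad q=\frac h{h_0}=\frac{\rho(1-z)}{1-\kappa z}.
\]
The chord of $u$ between $s^*$ and $s_0$ has slope at most $t$, by the choice of $s^*$. Hence $0<d\leq z<1$, and
\[
\pi=h^*-ts^*\leq h^*-\frac{dh_0}{s_0}\,s^*=h_0(1-d).
\]
The chord reaches height $h$ at the rate $s_0x>s^*$, where $x=1-(1-q)/d$. Since $u$ lies above the chord, $u^{-1}(h)\leq s_0x$. By Claim \ref{claim:num},
\[
h-\kappa t\,u^{-1}(h)\geq h_0(q-\kappa zx)\geq\rho h_0(1-d)\geq\rho\pi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The family of allocations.} Let $\psi(z)=(1-z)/(1-\kappa z)$ for $0\le z<1$, and $\psi(z)=0$ for $z\geq1$. This function is nonincreasing and right-continuous, and
\[
G_t(u)=\sup_{s>0}\ \rho\,u(s)\,\psi\bigl(ts/u(s)\bigr).
\]
So $G_t(u)$ is nondecreasing in $u$, and nonincreasing and right-continuous in $t$. Also $G_1(u)=0$ and $G_0(u)=\rho u(1)$. Write $G_{t-}$ for the limit from the left.

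We fill the jumps in $t$ with a second parameter. For $\lambda=(t,\theta)\in[0,1]^2$ define
\[
H_\lambda(u)=\begin{cases}(1-\theta)G_t(u)+\theta G_{t-}(u)&t>0,\\ G_0(u)&t=0,\end{cases}
\qquad
\sigma_\lambda(u)=\max\left\{\beta c,\ \theta\one(t=0),\ u^{-1}(H_\lambda(u))\right\}.
\]
Order the parameters by decreasing $t$, and for equal $t$ by increasing $\theta$. The rates $\sigma_\lambda$ have three properties.
\begin{enumerate}
\item[(a)] $\sigma_\lambda(u)$ is nondecreasing in $\lambda$, from $\beta c$ at $(1,0)$ to $1$ at $(0,1)$. It is continuous in the order topology, by right-continuity of $G_t$ and the definition of $G_{t-}$. The lexicographically ordered square is connected, so the capacity used and the total count take all their intermediate values.
\item[(b)] If $u\preceq v$, then $u(\sigma_\lambda(u))\leq v(\sigma_\lambda(v))$. This holds because the count is the maximum of $u(\beta c)$, $u(\theta\one(t=0))$ and $H_\lambda(u)$.
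\item[(c)] For $t>0$, the count $h=H_\lambda(u)$ satisfies \eqref{eq:key}. Lemma \ref{lem:key} gives this for $G_t$, a limit gives it for $G_{t-}$, and the left side of \eqref{eq:key} is concave in $h$.
\end{enumerate}

\emph{Part 1.} Choose $\lambda=(t,\theta)$ with $\sum_iw_i\sigma_\lambda(u_i)=c$, and set $s_i=\sigma_\lambda(u_i)$. By (a), such a $\lambda$ exists and all choices give the same rates. The rule is full, split-invariant and $\beta$-fair.

Replace $u_i$ by $v\succeq u_i$, and let $\lambda'$ be the new parameter. If $\lambda'\geq\lambda$, the count of group $i$ does not fall, by (a) and (b). If $\lambda'<\lambda$, no other rate rises. Then the rate of group $i$ does not fall, and neither does its count. So the rule is monotone.

If $t=0$, then $U\geq\rho\sum_iw_iu_i(1)\geq\rho\,\OPT$. If $t>0$, let $x_i=u_i^{-1}(H_\lambda(u_i))$. Since $s_i\leq\beta c+x_i$, we have $\sum_iw_ix_i\geq\gamma c$. By (c) and \eqref{eq:dual},
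\[
U\geq\sum_iw_iH_\lambda(u_i)\geq\rho\sum_iw_i\pi_{u_i}(t)+\kappa t\gamma c=\rho\Bigl(\sum_iw_i\pi_{u_i}(t)+tc\Bigr)\geq\rho\,\OPT .
\]

\emph{Part 2.} Let $V=\max\{\rho\,\OPT,\ \sum_iw_iu_i(\beta c)\}$. The total count is at most $V$ at the first parameter, and at least $V$ at the parameter of Part 1. Choose $\lambda$ between them at which it equals $V$. The rates $\sigma_\lambda(u_i)$ are feasible and $\beta$-fair.

Improve some curves within $T$, and let $\lambda',V'$ be the new values. Then $V'\geq V$. If $\lambda'\geq\lambda$, no count falls. If $\lambda'<\lambda$, no count outside $T$ rises, while the total does not fall. In both cases the total count of $T$ does not fall.

\emph{Part 3.} Fix $a\in(0,1)$ and $0<\epsilon<1-a$, and let $D=1-a+a^2$. Take $m=N+M$ groups of equal weight and base rate $\epsilon^2$, and let $c=(1-a)N\epsilon/m$. Measure rates in units of $\epsilon$ and counts in units of $\epsilon^2$, and drop the common weight $1/m$. The capacity is then $(1-a)N$. In these units, define
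\[
u_0(s)=\epsilon s,\qquad u(s)=\min\{s,1\},\qquad v(s)=\min\{s/\epsilon,\ a+(1-a)s,\ 1\},\qquad s\in[0,1/\epsilon].
\]
In the original units these are curves with base rate $\epsilon^2$, and $u\preceq v$.

Give $M$ groups the curve $u_0$. Independently give each of the other $N$ groups the curve $v$ with probability $a$, and $u$ otherwise. The first $M$ groups contribute at most $\epsilon N$ to the total count. By $\beta$-fairness, the other $N$ groups share a capacity of at most $\Gamma(1-a)N$, where $\Gamma=1-\beta M/m$.

Fix one of these $N$ groups. Let $\alpha$ and $\alpha'$ be its expected counts conditioned on having curve $u$ and $v$, respectively. Its expected count is $g=(1-a)\alpha+a\alpha'$. Independence and monotonicity give $\alpha'\geq\alpha$, so $\alpha'\geq g$. Since $u(s)\leq s$ and $v(s)\leq a+(1-a)s$, its expected rate is at least
\[
(1-a)\alpha+a\,\frac{\alpha'-a}{1-a}=g+\frac{a^2(\alpha'-1)}{1-a}\geq\frac{Dg-a^2}{1-a}.
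\]
Summing over the $N$ groups and comparing with their capacity,
\[
\E[U]\leq N\,\frac{a^2+\Gamma(1-a)^2}{D}+\epsilon N.
\]

To bound $\OPT$, give each group with curve $v$ the rate $\epsilon a$, for a count of $a$. This leaves capacity at least $(1-a-\epsilon)N$ for the groups with curve $u$. Their number has mean $(1-a)N$ and standard deviation at most $\sqrt N$. Therefore
\[
\E[\OPT]\geq a^2N+(1-a-\epsilon)N-\sqrt N=(D-\epsilon)N-\sqrt N.
\]
The price is at least $\E[\OPT]/\E[U]$. Letting $M\to\infty$, then $N\to\infty$ and $\epsilon\to0$, it is at least $D^2/(a^2+\gamma(1-a)^2)$. The supremum over $a\in(0,1)$ is $1/\rho(\beta)$.

\emph{The values of $\rho$.} For $\beta=0$, put $k=a(1-a)\in[0,1/4]$. The ratio in \eqref{eq:rho} is $(1-2k)/(1-k)^2$, which decreases to $8/9$ at $k=1/4$. In general, \eqref{eq:id} gives
\[
a^2+\gamma(1-a)^2-\gamma(1-a+a^2)^2=a^2\bigl(1-\gamma-\gamma(1-a)^2\bigr).
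\]
This is nonnegative for all $a\in[0,1]$ if and only if $\gamma\leq1/2$.
\end{proof}

\begin{proof}[Proof of Claim \ref{claim:baseline}]
If $s_i^*$ are optimal rates, the rates $\beta c+\gamma s_i^*$ are feasible and $\beta$-fair, and by concavity they give $U\geq\gamma\,\OPT$. For the lower bound, use the instance of Part 3 above with $a=0$ and $N=1$. There $\OPT=1$, and every $\beta$-fair allocation has $U\leq\Gamma+\epsilon$, which tends to $\gamma$.
\end{proof}

\section{Proofs of Section \ref{sec:blind}}\label{app:blind}
We write $p$ for $p(x)$ and $\one_S$ for $\one(x\in S)$. Let
\[
b=\E[y]>0,\qquad\pi(t)=\E[(p-t)_+],\qquad L(t)=\E[(1-t/p)_+],
\]
where $(1-t/p)_+$ is read as $0$ when $p=0$. As in \eqref{eq:dual}, $\OPT\leq\pi(t)+tc$ for all $t\geq0$. Primes denote the same quantities for $p'$.

\begin{proof}[Proof of Theorem \ref{thm:blind}]
By calibration, the total count of $\tau_t$ is
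\[
F(t)=\E[\max\{\beta cp,\ p-t\}].
\]
It is continuous and nonincreasing, with $F(0)=b$ and $F(1)=\beta cb$. So there is a largest $t\in[0,1]$ with $F(t)=V$, where $V=\max\{\rho_0\OPT,\beta cb\}$. The rule is $\beta$-fair and has $U\geq\rho_0\OPT$ by construction.

\emph{Capacity.} If $V=\beta cb$, then $t=1$ and the rule uses capacity $\beta c$. Otherwise $V=\rho_0\OPT<b$, so $t>0$. Let $k=1-\gamma/4$, so that $\rho_0=\gamma k$. The identity
\[
(r-t)^2-\gamma r(kr-t)=\bigl((1-\gamma/2)r-t\bigr)^2
\]
shows that for every $r>0$,
\[
(r-t)_+-t(1-t/r)_+=\frac{(r-t)_+^2}{r}\geq\rho_0\,(r-t/k)_+ .
\]
Hence $\pi(t)\geq\rho_0\pi(t/k)+tL(t)$. If the rule used more than $c$, we would have $L(t)>\gamma c$, and so
\[
V\geq\pi(t)>\rho_0\bigl(\pi(t/k)+ct/k\bigr)\geq\rho_0\OPT,
\]
a contradiction.

\emph{Monotonicity.} Let $p,p',S$ be as in the definition. Since $p'$ has the higher curve, $\OPT'\geq\OPT$, and so $V'\geq V$.

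If $t'>t$, the allocation does not rise anywhere outside $S$, while the total count does not fall. So the count of $S$ does not fall.

If $t'\leq t$, then $\tau_{t'}\geq\tau_t$. The function $r\mapsto\max\{\beta cr,r-t\}$ is convex, so $F'(t)\geq F(t)$. Since $p'=p$ outside $S$,
\[
\E[\tau_{t'}(p')y\one_S]\geq\E[\tau_t(p')y\one_S]=F'(t)-\E[\tau_t(p)y\one_{\cX\setminus S}]\geq\E[\tau_t(p)y\one_S].
\]

\emph{Lower bound.} Let $z=1-\gamma/2$, let $\epsilon>0$ be small, and let $c=\epsilon^2$. Let $p$ equal $\epsilon$ on a set $S$ of mass $c$, equal $z\epsilon$ on a disjoint set $B$ of mass $\epsilon$, and equal $0$ elsewhere. Then $\OPT=c\epsilon$. Obtain $p'$ by giving risk $1$ to a fraction $\eta=(1-z)\epsilon/(1-z\epsilon)$ of $S$, and risk $z\epsilon$ to the rest of $S$. Draw $y$ according to $p'$. The average of $p'$ on $S$ is $\epsilon$, so both predictors are calibrated and $p'$ is at least as informative as $p$.

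Let $\tau,\tau'$ be the functions chosen by any $\beta$-fair, universally monotone blind rule, and let $q=\tau(\epsilon)$. Since $B$ has mass $\epsilon$, the capacity limit forces $\tau'(z\epsilon)\leq\epsilon$. Monotonicity on $S$ therefore gives $c\epsilon q\leq c(\eta+\epsilon^2)$, that is,
\[
q\leq\frac{1-z}{1-z\epsilon}+\epsilon.
\]
Under $p$, the individuals of risk $0$ take capacity at least $\beta c(1-2\epsilon)$. So $B$ receives at most $c(\gamma-q+2\epsilon)$, and
\[
\frac U{\OPT}\leq q+z(\gamma-q+2\epsilon)=(1-z)q+z\gamma+2z\epsilon .
\]
As $\epsilon\to0$, the resulting upper bound tends to $(1-z)^2+z\gamma=\rho_0$.
\end{proof}

\begin{proof}[Proof of Claim \ref{claim:full}]
Assume $0<c<1$, as the other cases are trivial. Let $K=\gamma c/(1-c)$, and let $t$ be the smallest number with $t\geq2b$ and $\pi(t)\leq Kt$. Define
\[
\tau(r)=e+(1-c)(1-t/r)_+,\qquad e=c-(1-c)L(t).
\]
Since $L(t)\leq\pi(t)/t\leq K$, we have $\beta c\leq e\leq c$. So $\tau$ takes values in $[\beta c,1]$, and it uses capacity exactly $c$.

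\emph{Price.} Since $bL(t)\leq\pi(t)/2$,
\[
U=be+(1-c)\pi(t)\geq bc+(1-c)\pi(t)/2.
\]
In particular $c\,\OPT\leq U$. If $t=2b$, the same inequality gives $(1-c)\OPT\leq(1-c)(\pi(t)+2bc)\leq2U$. If $t>2b$, then $\pi(t)=Kt$, so $U\geq(1-c)\pi(t)=\gamma tc$. In both cases $(1-c)\OPT\leq(1+1/\gamma)U$. Adding the two bounds gives the price.

\emph{Monotonicity.} Let $p,p',S$ be as in the definition. Write
\[
L(t)=\pi(t)/t-J(t),\qquad J(t)=\E\left[\frac{(p-t)_+^2}{pt}\right].
\]
The integrands of $\pi$ and $J$ are convex in $p$, so $\pi'\geq\pi$ and $J'\geq J$ pointwise. Hence $t'\geq t$. Let $\Delta=\pi'(t')-\pi(t)$. We show that
\begin{equation}\label{eq:delta}
\Delta\geq0\qquad\text{and}\qquad L'(t')-L(t)\leq2\Delta/t .
\end{equation}
This is immediate if $t'=t$. If $t'>t$, then $\pi'(t')=Kt'$, so $\Delta=K(t'-t)+(Kt-\pi(t))$ is a sum of two nonnegative terms. For $r>s$ we have
\[
-\frac{\partial}{\partial s}\frac{(r-s)^2}{rs}=\frac{(r-s)(r+s)}{rs^2}\leq\frac{2(r-s)}{s^2}.
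\]
Therefore $J(t)-J(t')\leq2\pi(t)(t'-t)/t^2\leq2K(t'-t)/t$, and
\[
L'(t')-L(t)\leq K-\frac{\pi(t)}t+J(t)-J(t')\leq\frac{2\Delta}t .
\]
This proves \eqref{eq:delta}.

The second summand of $\tau$ gains $(1-c)\Delta$ in total count. It does not rise outside $S$, because $t'\geq t$, so it gains at least $(1-c)\Delta$ on $S$. By \eqref{eq:delta} and $t\geq2b$, the constant $e$ falls by at most $(1-c)\Delta/b$. Since $\E[y\one_S]\leq b$, this costs $S$ at most $(1-c)\Delta$. So the count of $S$ does not fall.
\end{proof}

\end{document}
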